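# The Price of Scale Invariance in Homogeneous Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU graph neural network (GNN) becomes positive homogeneous, and so equally accurate at every input magnitude, once its biases are deleted. Tang et al. proposed this recipe and proved that on vectors it loses no homogeneous function. We ask what it loses on graphs. If $r$ ordinary layers solve a homogeneous problem on bounded attributes, how many layers solve it at all magnitudes? We answer this for six standard layer types. When messages read both endpoints of an edge, the worst case is exactly $3r-1$ for sum aggregation and $r+1$ for mean and max. When messages read only the sender, locality is lost. Max aggregation needs exactly $D+r$ layers on node-attributed graphs of diameter $D$, and mean aggregation needs $(1+o(1))n$ layers on $n$ nodes, even for $r=1$. For sum aggregation no depth suffices. We characterize what such a network can still compute: it sees only the spectral radius and the color refinement of the maximal-entropy random walk.

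## 1 Introduction

Many quantities on graphs, such as distances, flows and extreme values, scale linearly with the attributes. Tang et al. [1] build this property into a network, called HomoGNN, by deleting the biases from all of its multilayer perceptrons (MLPs). They also let the network iterate a layer as often as the graph requires. In their design, homogeneity handles the magnitude of the attributes, while iteration handles the size and diameter of the graph.

Their universal approximation theorem, however, concerns bias-free MLPs only. Its proof divides the input by its norm and uses that norm in place of the constant 1. A node of a graph does not know the norm of the whole input, and this raises two obstacles. 1) A node that has seen only zeros has state zero, so it cannot even count its neighbors. 2) Nodes share no unit of measurement, so two neighbors in state $h$ contribute the same sum as one neighbor in state $2h$.

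The second obstacle appears already on a three-node path with attributes $(1,\sqrt2,1)$. At each node, the sum over the neighbors is $\sqrt2$ times the node's own value. A bias-free GIN [2] therefore keeps the three states in the ratio $1:\sqrt2:1$ forever. It can never output the largest neighboring attribute, which is $(\sqrt2,1,\sqrt2)$.

We measure both obstacles by one number. The *price* of a layer type is the depth that HomoGNNs need in order to approximate every homogeneous function that $r$ ordinary layers can approximate. We find the following prices, under the conditions stated in Section 4.

| Messages read | Sum | Mean | Max |
|---|---|---|---|
| both endpoints | $3r-1$ | $r+1$ | $r+1$ |
| the sender only | $\infty$ | $(1+o(1))\,n$ | $D+r$ |

With biases and bounded attributes, the two rows have equal power and sum is the strongest aggregator. Scale invariance separates the rows and costs sum the most. It also ties together the three scales of [1]: invariance to magnitude can force the depth to grow with the diameter or the size, even for a one-hop problem.

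Our contributions are the following. **(1)** We determine five of the six prices exactly and the sixth asymptotically. **(2)** We characterize the functions that sender-only HomoGNNs with a linear aggregator can approximate at unlimited depth. **(3)** We derive inapproximability bounds for basic problems, including a factor $2^{\Omega(\sqrt n)}$ for the distance from a marked source. **(4)** We observe that every ReLU GNN that is accurate at all magnitudes pays the same prices, with or without biases.

## 2 Related Work

**Expressive power of GNNs.** Ordinary GNNs separate what color refinement separates [2, 3], and Stone–Weierstrass arguments turn separation into approximation [4, 5]. We follow this route, but the separation relation of HomoGNNs is different and has to be determined. Grohe and Rosenbluth [6] show that the two kinds of messages are equally expressive when the network may depend on the graph size. They separate them only when one network must serve all sizes. For HomoGNNs we separate them on a single three-node graph. Unlike the depth–width bounds of Loukas [7], our lower bounds hold at every width.

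**Bias-free GNNs.** Two earlier collapse results are the closest to ours. Nikolentzos et al. [8] show that bias-free GIN-0 with identical initial features produces proportional node states. That collapse disappears if the update reads the node's own state separately, which we allow. Oono and Suzuki [9] use the invariance of the leading eigenspace under ReLU layers to analyze oversmoothing in GCNs. Our simplest examples rest on the same invariance. To our knowledge, no earlier work characterizes the power of HomoGNNs or determines the depth lost by deleting biases.

**Extrapolation.** Xu et al. [10] point out that ReLU networks become linear along rays, and our Proposition 1 is a form of that observation. Nerem et al. [11] and Wittig et al. [12] prove extrapolation guarantees for networks aligned with algorithms such as Bellman–Ford. We consider all homogeneous targets of a layer type at once.

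**Perron weightings.** The reweighting in Theorem 4 is Doob's transform. For an adjacency matrix it gives the maximal-entropy random walk [13]. The corresponding stable partitions are Fiol's weight-regular partitions [14].

## 3 Backgrounds

**Graphs and graph scales.** Graphs are finite, simple, undirected and connected, with at least two nodes. We write $\mathcal G_n$ for those with at most $n$ nodes, and $\mathcal G_{n,D}$ for those that also have diameter at most $D$.

An *input* $p=(G,x,v)$ consists of a graph, node attributes $x_w\in\mathbb R^d$ with $d\ge1$, edge attributes $x_{uw}\in\mathbb R^{d'}$ with $d'\ge0$, and a root $v$ at which the answer is read. Its *magnitude* $H(p)$ is the largest absolute entry of $x$. We put $\lambda p=(G,\lambda x,v)$ and call $F$ *homogeneous* if $F(\lambda p)=\lambda F(p)$ for all $\lambda\ge0$. Unless stated otherwise, our examples use one node coordinate and set all other attributes to zero.

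**Graph neural networks.** A network of depth $T$ computes $h_w^0=\phi_0(x_w)$ and

$$h_w^{t+1}=\phi_{t+1}\Big(h_w^t,\ \operatorname*{AGG}_{u\in N(w)}\psi_{t+1}(h_w^t,h_u^t,x_{uw})\Big),$$

and returns the scalar $h_v^T$. The aggregator is the coordinatewise sum, mean or max. The maps $\phi_t,\psi_t$ are ReLU MLPs of arbitrary size.

Messages of this general form are *pairwise*, as in the MPNN-Max layer of [1]. They are *sender-only* if $\psi_t$ omits its first argument, as in GIN and GCN. The network is *ordinary* if biases are allowed, and it is a *HomoGNN* if there are none. We write $p\equiv_T p'$ when all depth-$T$ HomoGNNs of the type under discussion agree on $p$ and $p'$.

**Views.** Color refinement assigns to a node its *views*

$$\tau_0(w)=x_w,\qquad \tau_{k+1}(w)=\big(x_w,\ [\,(\tau_k(u),x_{uw}):u\in N(w)\,]\big).$$

The brackets denote a multiset for sum, an empirical distribution for mean, and a set for max. Each view determines the shallower ones. We write $\tau_k(p)$ for the view of the root.

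## 4 Method

We define the price in Section 4.1, and then treat pairwise messages in Section 4.2 and sender-only messages in Section 4.3. All proofs are in the Appendix.

### 4.1 Price of the homogeneous prior

Fix a layer type and a finite family $\mathcal G$ of graphs. A class of networks *approximates* $F$ if $F$ is a uniform limit of its members on the inputs over $\mathcal G$ with $H(p)\le1$. When both $F$ and the network are homogeneous, error $\epsilon$ on these inputs means error at most $\epsilon H(p)$ on all inputs over $\mathcal G$.

**Definition 1.** The *price* $P(r,\mathcal G)$ is the least $T$ such that depth-$T$ HomoGNNs approximate every homogeneous function that ordinary depth-$r$ networks approximate. It is $\infty$ if there is no such $T$.

Keeping the biases does not avoid this price.

**Proposition 1.** *Let $F$ be homogeneous. Suppose an ordinary network $f$ satisfies $|f(p)-F(p)|\le\epsilon H(p)+C$ on all inputs over $\mathcal G$, for some constant $C$. Then deleting its biases gives a HomoGNN $f_0$ with $|f_0(p)-F(p)|\le\epsilon H(p)$.*

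The price is also an iteration number in the sense of [1]. Store $h^0,\dots,h^T$ side by side and let one layer recompute each block from the previous block. This single homogeneous layer reaches the depth-$T$ output after $T$ iterations and keeps it.

### 4.2 Pairwise messages

A pairwise message can measure the sender against the receiver, provided the receiver's state is nonzero. Only the first obstacle remains.

**Theorem 1** (Price of pairwise messages). *Let $r\ge1$ and $n\ge2r+3$. With pairwise messages, $P(r,\mathcal G_n)=3r-1$ for sum aggregation, and $P(r,\mathcal G_n)=r+1$ for mean and for max aggregation.*

The value $3r-1$ comes from three trips. A nonzero attribute travels $r$ steps to the root. It travels $r-1$ further steps to a node that must count its neighbors. Counting and reporting back take $r$ more steps.

### 4.3 Sender-only messages

Now the nodes must agree on a unit before they can interpret each other's messages. With max aggregation they can broadcast the largest attribute, and in the worst case nothing is faster.

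**Theorem 2** (Price of sender-only max aggregation). *Let $D\ge1$, $1\le r\le D+1$ and $n\ge2D+2$. Without edge attributes, $P(r,\mathcal G_{n,D})=D+r$. With edge attributes, it is $D+r$ or $D+r+1$.*

With mean aggregation agreement is still possible, but the diameter no longer bounds its cost.

**Theorem 3** (Price of sender-only mean aggregation). *For $r\ge1$ and $n\ge3$,*

$$n-1\ \le\ P(r,\mathcal G_n)\ \le\ n+r+4n^{4/5}.$$

*On graphs of diameter at most two, $P(r,\mathcal G_{n,2})\ge\lfloor(n/2)^{1/3}\rfloor-1$.*

#### 4.3.1 Theoretical analysis of weighted sums

Consider any aggregator $\sum_{u\in N(w)}A_{wu}\psi(h_u,x_{uw})$ whose coefficients are positive and depend only on the graph. This covers the sum, the mean and symmetric degree normalization.

Let $\rho$ be the spectral radius of $A$. Let $\pi$ be its positive right eigenvector, the Perron vector, normalized by $\pi_v=1$ at the root. Then

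$$Q_{wu}=\frac{A_{wu}\pi_u}{\rho\,\pi_w}$$

is a stochastic matrix. We define the *Perron views* by $\bar\tau_0(w)=x_w/\pi_w$ and

$$\bar\tau_{k+1}(w)=\Big(x_w/\pi_w,\ \text{the law of }\big(\bar\tau_k(u),\,x_{uw}/\pi_u\big)\text{ for }u\sim Q_{w\,\cdot}\Big).$$

**Theorem 4** (Expressive power of sender-only HomoGNNs). *For two inputs $p,p'$ over $\mathcal G_n$ of nonzero magnitude, the following are equivalent:*

1. *$p\equiv_{2n}p'$;*
2. *$p\equiv_T p'$ for every $T$;*
3. *$\rho=\rho'$, and the roots have the same Perron views at every depth.*

*Consequently, these HomoGNNs approximate a continuous homogeneous function over $\mathcal G_n$ if and only if it depends only on $\rho$ and the Perron views of the root. Depth $2n$ then suffices. For the plain sum, $P(r,\mathcal G_n)=\infty$ for all $r\ge1$ and $n\ge3$.*

Deleting the biases thus turns a sum aggregator into a mean aggregator for a different random walk, in which node $w$ measures everything in the unit $\pi_w$. For the mean itself, $\pi$ is constant, and nothing is lost at large depth.

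## 5 Consequences for Graph Problems

We now quantify the loss for sender-only sum aggregation. A network $f$ is *within factor $\alpha$* of a nonnegative target $F$ if $F/\alpha\le f\le\alpha F$ on all inputs considered.

**Theorem 5** (Inapproximability at every depth). *For sender-only sum HomoGNNs of arbitrary depth and width, with scalar node attributes, the following hold.*

*(a) The best factor for $\max_{u\in N(v)}|x_u|$ over $\mathcal G_n$ is exactly $\sqrt{n-1}$.*

*(b) The best factor for $\max_{u\in V}|x_u|$ over $\mathcal G_n$ is $n^{(1/2-o(1))n}$.*

*(c) Let $x$ be the indicator of a source $s$. The factor for the hop distance from $s$ is $2^{\Omega(\sqrt n)}$, even at maximum degree five. If messages also read unit edge weights, it is still $\Omega(\sqrt n)$.*

*(d) There are two attributed graphs on 16 nodes on which every such network has the same multiset of states at every layer, although $\sum_{uw\in E}|x_u-x_w|$ is 16 on one and 32 on the other.*

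The lower bounds use only the homogeneity of $\phi_t$ and $\psi_t$, so no other homogeneous activation helps. They also hold for the iterative module of [1] with any graph-level stopping criterion. That module outputs $\sum_t c_th_w^t$ with the same coefficients at every node, so it preserves the proportions used in the proofs. Part (d) shows that a final readout does not remove the loss.

The prices disappear if every node is told $H(p)$ by a global pooling *before* message passing, since $H(p)$ can then stand in for the biases. The one-hot encoding in the shortest-path experiments of [1] also supplies a common unit, because its coordinates sum to 1 at each node. Such a network need not be homogeneous in the edge weights alone. We therefore do not claim that Theorem 5 explains the ablation results of [1].

## 6 Conclusion

Deleting biases costs a GNN one extra layer, a factor of nearly three in depth, its locality, or part of its expressive power, depending on the layer type. Our results are worst-case statements with unrestricted width, and they do not cover attention. The lower-order term in Theorem 3, its true exponent at diameter two, and the best factors in Theorem 5(c) remain open.

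# Appendices

## A Organization of the Appendices

The proofs address three questions. **(1)** When does separating pairs of inputs suffice for approximation? Section B.1 reduces the price to such a condition. **(2)** What can HomoGNNs compute on one fixed pair of inputs? Section B.2 develops the tools for this. **(3)** How many layers does each type need? Sections B.3–B.7 prove Theorems 1–5.

## B Theoretical analysis

Networks of the same type can be run side by side. Values can be carried forward using $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$. Hence the outputs of depth-$T$ networks, ordinary or homogeneous, form a vector space that is closed under absolute value, max and min. We omit the layer indices of $\phi$ and $\psi$, as well as zero edge attributes.

### B.1 Reduction to pairs of inputs

**Proof of Proposition 1.** The function $f(\lambda p)/\lambda$ is computed by $f$ with every bias divided by $\lambda$, so it tends to $f_0(p)$ as $\lambda\to\infty$. Its distance from $F(p)$ is at most $\epsilon H(p)+C/\lambda$. ∎

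A *ray* is the set of positive multiples of a nonzero vector.

**Lemma 1.** *A bias-free ReLU MLP can take arbitrary prescribed values at finitely many nonzero vectors $z_1,\dots,z_m$ that lie on distinct rays.*

*Proof.* Let $\Pi_i$ be the orthogonal projection onto $z_i^\perp$, and put

$$b_i(z)=\mathrm{ReLU}\big(\langle z,z_i\rangle/\|z_i\|_2^2-C\|\Pi_iz\|_1\big).$$

Then $b_i(z_i)=1$. For $j\ne i$, either $\Pi_iz_j\ne0$ or $z_j$ is a negative multiple of $z_i$. In both cases $b_i(z_j)=0$ for large $C$. Take linear combinations of the $b_i$. ∎

We use Stone's lattice theorem [15]. Let a family of continuous real functions on a compact Hausdorff space be closed under max and min, and let $F$ be continuous. If at every two points some member of the family agrees with $F$, then $F$ is a uniform limit of members. The inputs over $\mathcal G$ with $H\le1$ form a finite disjoint union of cubes, so the theorem applies.

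**Lemma 2.** *Let $F$ be continuous and homogeneous.*

*(a) Ordinary depth-$r$ networks approximate $F$ if and only if $F$ is a function of $\tau_r$.*

*(b) Depth-$T$ HomoGNNs approximate $F$ if and only if $p\equiv_Tp'$ implies $F(p)=F(p')$.*

*Proof.* By induction, $h_w^t$ is a function of $\tau_t(w)$. Necessity in both parts follows after scaling $p$ and $p'$ by a common factor into $H\le1$. For sufficiency we must match $F$ at two given inputs $p,p'$.

(a) We use the argument of [2, 3]. Only finitely many pairs $(\tau_t(u),x_{uw})$ occur in the two inputs. If the states encode $\tau_t$ injectively, an ordinary MLP can send these pairs to distinct basis vectors. Their aggregate encodes the bracket in $\tau_{t+1}$. So inputs with different $\tau_r$ are separated at depth $r$, and an affine map of the output matches $F$ at both. If the views agree, a constant matches $F$.

(b) The pairs $(f(p),f(p'))$ form a subspace of $\mathbb R^2$ closed under coordinatewise absolute value. It is therefore $\mathbb R^2$, or $\{0\}$, or the span of a nonnegative vector $(a,b)$. If every $f$ vanishes at $p$, then $p\equiv_T0p$, so $F(p)=0$. The same holds for $p'$. If the subspace is spanned by $(a,b)$ with $a,b>0$, then $bp\equiv_Tap'$, so $bF(p)=aF(p')$. In every case $(F(p),F(p'))$ lies in the subspace. ∎

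Define

$$S_0(w)=\|x_w\|_1,\qquad S_{k+1}(w)=S_k(w)+\operatorname*{AGG}_{u\in N(w)}\big(S_k(u)+\|x_{uw}\|_1\big).$$

A sender-only HomoGNN of depth $k$ computes $S_k$. It vanishes exactly when all attributes in $\tau_k(w)$ vanish. If $S_k(w)>0$, then $S_{k+j}>0$ within distance $j$ of $w$.

**Lemma 3.** *$P(r,\mathcal G)\le T$ holds if and only if all inputs $p,p'$ over $\mathcal G$ with $p\equiv_Tp'$ and $S_r(p)>0$ satisfy $\tau_r(p)=\tau_r(p')$.*

*Proof.* Assume the condition, and let ordinary depth-$r$ networks approximate a homogeneous $F$. Then $F$ is continuous and is a function of $\tau_r$. Let $p\equiv_Tp'$. If $S_r$ is positive on either input, their views agree, and so $F(p)=F(p')$. Otherwise $\tau_r(p)=\tau_r(0p)$ and $\tau_r(p')=\tau_r(0p')$, so both values are zero. Lemma 2(b) applies.

Conversely, let $p,p'$ violate the condition. By Lemma 2, it suffices to separate them by a continuous homogeneous function of $\tau_r$. If $S_r(p)\ne S_r(p')$, take $S_r$. Otherwise let $\sigma>0$ be the common value. Choose an ordinary depth-$r$ network $f$ that separates $p/\sigma$ from $p'/\sigma$, and clip its output to make it bounded. Put $F(q)=S_r(q)f(q/S_r(q))$, with $F(q)=0$ when $S_r(q)=0$. This function has the required properties. ∎

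### B.2 Full states

Fix two inputs over $\mathcal G_n$, with node sets $V,V'$ and roots $v,v'$. Run networks on the disjoint union $W=V\sqcup V'$. Let $L_t\subseteq\mathbb R^W$ be the space of node functions computed there by depth-$t$ HomoGNNs.

Choose a finite spanning list of $L_t$, and let the *full state* $z_w^t$ be the vector of its values at $w$. One depth-$t$ HomoGNN computes $z^t$, and every depth-$t$ state is a linear function of it. Hence $w\equiv_tw'$ exactly when $z_w^t=z_{w'}^t$.

We have $L_t\subseteq L_{t+1}$, and $L_t$ determines $L_{t+1}$. The chain therefore grows strictly until it stops, so $L_t=L_{2n}$ for $t\ge2n$. By the same argument on one graph, the restrictions $L_t|_V$ and $L_t|_{V'}$ are constant for $t\ge n$.

**Lemma 4.** *Let $w\in V$ and $w'\in V'$ satisfy $w\equiv_{t+1}w'$. Assume:*

*(i) under the states $z^t$, the arguments of $\psi$ on the edges into $w$ and $w'$ are nonzero, and distinct arguments lie on distinct rays;*

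*(ii) for $u\in N(w)$ and $u'\in N(w')$, $u\equiv_tu'$ implies $\tau_k(u)=\tau_k(u')$.*

*Then $\tau_{k+1}(w)=\tau_{k+1}(w')$.*

*Proof.* By (i) and Lemma 1, some $\psi$ sends the distinct arguments to distinct basis vectors. The aggregates at $w$ and $w'$ agree, and $z_w^t=z_{w'}^t$. Hence

$$[\,(z_u^t,x_{uw}):u\in N(w)\,]=[\,(z_{u'}^t,x_{u'w'}):u'\in N(w')\,].$$

Each state in these brackets occurs on both sides, so by (ii) it determines a single view $\tau_k$. Replace the states by these views. Finally, $x_w=x_{w'}$ because the node attributes lie in $L_0$. ∎

For weighted sums we also need the Perron–Frobenius theorem [16] in the following form. If $A$ is nonnegative and irreducible, and $f\ge0$ is nonzero, then

$$(1+\rho)^{-k}(I+A)^kf\longrightarrow c\,\pi\quad\text{for some }c>0. \tag{1}$$

On an input of nonzero magnitude we may take $f=S_1$. Each $(I+A)^kS_1$ is computed by a HomoGNN, and finite-dimensional spaces are closed. Therefore

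$$\pi\in L_n|_V. \tag{2}$$

### B.3 Proof of Theorem 1: pairwise messages

Suppose $w\equiv_{t+1}w'$ and $S_t(w)>0$. All arguments $(z_w^t,z_u^t,x_{uw})$ at $w$ and $w'$ then have the same nonzero first block. So condition (i) of Lemma 4 holds.

**Upper bound for sum.** Fix $t$. We claim that $\tau_k(w)=\tau_k(w')$ whenever $w\equiv_{t+k}w'$ and $S_t>0$ at every node at distance less than $k$ from $w$.

The case $k=0$ is clear. For the step to $k+1$, apply Lemma 4 at time $t+k$. Condition (i) holds because $S_{t+k}(w)\ge S_t(w)>0$. Condition (ii) is the claim for $k$ at the neighbors of $w$.

If $S_r(v)>0$, then $S_{2r-1}>0$ within distance $r-1$ of $v$. Take $t=2r-1$ and $k=r$, and apply Lemma 3.

**Upper bound for mean and max.** We claim that $w\equiv_{k+1}w'$ implies $\tau_k(w)=\tau_k(w')$. The case $k=0$ is clear, so let $w\equiv_{k+2}w'$.

If $S_{k+1}(w)>0$, Lemma 4 at time $k+1$ gives $\tau_{k+1}(w)=\tau_{k+1}(w')$. Otherwise $S_{k+1}$ vanishes at both nodes. For mean and max there is only one all-zero view of each depth, since these brackets do not record the degree. So the views agree again. Lemma 3 gives the bound $r+1$.

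**Lower bound for sum.** Let $G$ be the path $a_0,\dots,a_{2r-1}$ with root $a_r$. Give $a_0$ the attribute 1 and all other nodes the attribute 0. Obtain $G'$ by appending a node $a_{2r}$ with attribute 0. Then $S_r(a_r)>0$. The views $\tau_r$ differ, because they determine the number of walks of length $r$ from the root.

In every HomoGNN, $h_{a_i}^t=0$ for $t<i$. The message from $a_{2r}$ to $a_{2r-1}$ is thus zero in rounds $1,\dots,2r-1$. Among the common nodes, a difference can first appear at $a_{2r-1}$ in round $2r$. It needs $r-1$ more rounds to reach $a_r$. Hence $p\equiv_{3r-2}p'$, and Lemma 3 gives $P\ge3r-1$.

**Lower bound for mean and max.** Take a path $a_0,\dots,a_{r-1}$ with zero attributes and root $a_0$. Attach four leaves to $a_{r-1}$, with attributes $1,2,4,5$ in $p$ and $1,3,3,5$ in $p'$. The views $\tau_r$ differ and are not all-zero.

In the first round, a leaf with attribute $y$ sends $y$ times a fixed vector. The two lists have the same sum, minimum and maximum. So all path nodes have the same states in both inputs after one round. These states determine the root's state after $r$ rounds, so $p\equiv_rp'$. ∎

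### B.4 Proof of Theorem 2: sender-only max

**Upper bound.** Repeated maxima deliver $H=H(p)$ to every node in $D$ rounds, or in $D+1$ rounds if edges have attributes. Given an ordinary depth-$r$ network $f$, run it next with each bias $b$ replaced by $bH$. The resulting HomoGNN computes $Hf(p/H)$ when $H>0$. If $f$ has error at most $\epsilon$ at magnitude 1 for a homogeneous target, this network has error at most $\epsilon H$.

**Lower bound.** Let $G$ be the cycle on $-D,\dots,D$, with $x_i=2^i$. Obtain $G'$ by adding a twin $0^*$ with attribute 1, adjacent to $-1$, $0$ and $1$. Both graphs have diameter $D$. Root both at the node $r-1$.

In $G'$, a walk of length $r$ from the root ends with the step from $0$ to $0^*$, between equal attributes. No edge of $G$ joins equal attributes. So the views $\tau_r$ differ.

On $G$, induction gives $h_i^t=2^is^t$ whenever $|i|+t\le D$, where

$$s^0=\phi(1),\qquad s^{t+1}=\phi\big(s^t,\max(\tfrac12\psi(s^t),\,2\psi(s^t))\big).$$

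In $G'$ the twins always have equal states, so the duplicate does not affect the maxima at $\pm1$. In round $t+1\le D$, the extra message $\psi(s^t)$ at node $0$ lies coordinatewise between $\frac12\psi(s^t)$ and $2\psi(s^t)$. It does not affect that maximum either.

All common nodes therefore have equal states through round $D$. A difference can first appear at node $0$ in round $D+1$, and at the root in round $D+r$. Thus $p\equiv_{D+r-1}p'$, and Lemma 3 finishes the proof. ∎

### B.5 Proof of Theorem 3: sender-only mean

**Lower bound.** On the path $0,\dots,n-1$, put $x_i=2^i+2^{-i}$. At every node $i\le n-2$, including node $0$, the mean of the neighboring attributes is $\frac54x_i$. By induction, $h_i^t=x_is^t$ whenever $i+t\le n-1$, where $s^{t+1}=\phi(s^t,\frac54\psi(s^t))$. Hence

$$(G,x/x_0,0)\equiv_{n-2}(G,x/x_1,1).$$

The largest neighboring attribute of the root is $5/4$ in the first input and $17/10$ in the second. Their views differ already at depth one, so $P\ge n-1$.

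**Lower bound at diameter two.** Fix $k\ge1$. For $|i|\le k$, take a layer of $m_i=(k+1)^2-i^2$ nodes with attribute $1/m_i$. Join consecutive layers completely. Add two hubs with attribute 0, each adjacent to all layer nodes. The graph has diameter two and at most $2(k+1)^3$ nodes.

A node in layer $i$ has degree $m_{i-1}+m_{i+1}+2=2m_i$. The hubs share a state $g^t$. We claim that layer $i$ has state $s^t/m_i$ whenever $|i|+t\le k$, for vectors $s^t$ independent of $i$. This holds at $t=0$. If it holds at time $t$ and $|i|+t+1\le k$, each adjacent layer sends the total $\psi(s^t)$. The mean message is then

$$\frac{2\psi(s^t)+2\psi(g^t)}{2m_i}.$$

So the claim holds at time $t+1$ with $s^{t+1}=\phi(s^t,\psi(s^t)+\psi(g^t))$.

For nodes $v_0,v_1$ in layers $0,1$, this gives $(G,m_0x,v_0)\equiv_{k-1}(G,m_1x,v_1)$. The fractions of neighbors with attribute zero are $1/m_0$ and $1/m_1$, which differ. Hence $P\ge k$. Take $k=\lfloor(n/2)^{1/3}\rfloor-1$; the bound is trivial if this is less than 1.

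**Upper bound.** Put $\ell=\lceil4n^{4/5}\rceil$ and $T=n+r-1+\ell$. Let $p\equiv_Tp'$ and $S_r(p)>0$. Both inputs then have nonzero magnitude. We show that $\tau_r(p)=\tau_r(p')$.

The idea is that each graph has agreed on a unit by time $n$. The exchange rate between the two graphs is then a harmonic function. If it is not constant near the root, one of the graphs must have more than $n$ nodes.

*Step 1: classes.* Let $t\ge n$. Call the level sets of $z^t$ on $V$ the *classes* of $G$. They do not depend on $t$. For the mean, $\pi$ is constant, so by (2) the constant function lies in $L_t|_V$. Distinct classes therefore have nonzero states on distinct rays.

By Lemma 1, the indicator of a class $B$ lies in $L_t|_V$. Its neighborhood mean lies in $L_{t+1}|_V=L_t|_V$, and so is constant on classes. Thus every node of a class $C$ has the same fraction $Q(C,B)$ of its neighbors in $B$. The same holds in $G'$, with fractions $Q'$.

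*Step 2: matching.* Call a class $C$ of $G$ and a class $C'$ of $G'$ *$t$-matched* if $z_C^t=\lambda(C)z_{C'}^t$ for some $\lambda(C)>0$. They are then also matched at all times from $n$ to $t$. The partner $C'$ and the ratio $\lambda(C)$ are unique and do not depend on $t$.

Suppose $C,C'$ are $(t+1)$-matched, with $t\ge n$. A ray spanned by a value of $z^t$ contains at most one class $B$ of $G$ and at most one class $B'$ of $G'$. By Lemma 1, choose $\psi$ positive on this ray and zero on the other such rays. Its neighborhood mean lies in $L_{t+1}$, so

$$Q(C,B)\,\psi(z_B^t)=\lambda(C)\,Q'(C',B')\,\psi(z_{B'}^t),$$

where a side is zero if its class does not exist. Hence the classes adjacent to $C$ are $t$-matched bijectively with those adjacent to $C'$, and

$$Q'(C',B')=Q(C,B)\frac{\lambda(B)}{\lambda(C)}. \tag{3}$$

Summing over the adjacent classes gives

$$\lambda(C)=\sum_BQ(C,B)\,\lambda(B). \tag{4}$$

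The root classes are $T$-matched with ratio 1. So a class containing a node at distance $j\le T-n$ from $v$ is $(T-j)$-matched. Equations (3) and (4) hold there if $j<T-n$.

*Step 3: the ratio is 1 within distance $r$ of $v$.* Suppose not. Then some class $C_0$ within distance $r-1$ of $v$ has an adjacent class with a different ratio. By (4), it has an adjacent class $C_1$ with a larger ratio. Now $C_1$ is adjacent to a class with a smaller ratio, so by (4) it is also adjacent to one with a larger ratio.

By the choice of $T$, we can continue to obtain $C_0,\dots,C_\ell$ with strictly increasing ratios, such that (3) holds at $C_0,\dots,C_{\ell-1}$. These classes are distinct, and so are their partners.

For $0\le i<\ell$, let $e_i$ count the edges between $C_i$ and $C_{i+1}$. Define $e_i'$ likewise in $G'$. For $1\le i<\ell$, counting edges from the side of $C_i$ gives

$$\frac{e_i}{e_{i-1}}=\frac{Q(C_i,C_{i+1})}{Q(C_i,C_{i-1})},$$

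and similarly in $G'$. By (3),

$$\frac{e_i'}{e_i}=\frac{e_{i-1}'}{e_{i-1}}\cdot\frac{\lambda(C_{i+1})}{\lambda(C_{i-1})}>\frac{e_{i-1}'}{e_{i-1}}.$$

Thus the $\ell$ pairs $(e_i,e_i')$ of positive integers are distinct. At most $\ell/2$ of them have both entries at most $\sqrt{\ell/2}$. Therefore

$$\sum_i\Big(\sqrt{e_i}+\sqrt{e_i'}\Big)\ \ge\ (\ell/2)^{5/4}\ \ge\ 2^{5/4}n.$$

On the other hand, $\sqrt{e_i}\le\sqrt{|C_i||C_{i+1}|}\le(|C_i|+|C_{i+1}|)/2$, and likewise in $G'$. So the same sum is at most $2n$, a contradiction.

*Step 4: the views agree.* We show by induction on $k\le r$ that, if $w$ is within distance $r-k$ of $v$ and $w\equiv_{n+k}w'$ with $w'\in V'$, then $\tau_k(w)=\tau_k(w')$. The case $k=0$ is clear.

For the step to $k+1$, apply Lemma 4 at time $n+k$. By Steps 2 and 3, the classes adjacent to $w$ and to $w'$ are matched with ratio 1. The neighbors' states are thus nonzero, and any two of them on the same ray are equal. This gives (i). The induction hypothesis gives (ii).

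Taking $k=r$ and applying Lemma 3 yields $P\le T\le n+r+4n^{4/5}$. ∎

### B.6 Proof of Theorem 4: weighted sums

Statements 1 and 2 are equivalent because $L_t=L_{2n}$ for $t\ge2n$.

**3 implies 2.** Put $\bar h_w^t=h_w^t/\pi_w$. Homogeneity gives $\bar h_w^0=\phi(x_w/\pi_w)$ and

$$\bar h_w^{t+1}=\phi\Big(\bar h_w^t,\ \rho\sum_uQ_{wu}\,\psi(\bar h_u^t,\,x_{uw}/\pi_u)\Big). \tag{5}$$

So $\bar h_w^t$ is a function of $\rho$ and $\bar\tau_t(w)$. At the roots, $\bar h^t=h^t$.

**2 implies 3.** Write $L=L_{2n}$ and $z=z^{2n}$, and let $A$ act on both graphs at once. The functions $(I+A)^kS_1$ lie in $L$, so they agree at $v$ and $v'$. By (1), their values there are asymptotic to $c(1+\rho)^k$ and $c'(1+\rho')^k$, with $c,c'>0$. Hence $\rho=\rho'$ and $c=c'$. Passing to the limit shows that $L$ contains the function $\pi$ on $W$ formed by the two Perron vectors.

Some linear functional therefore equals 1 on every normalized state $\bar z_w=z_w/\pi_w$. It follows that distinct vectors $(\bar z_u,x_{uw}/\pi_u)$ are nonzero and lie on distinct rays. By Lemma 1, let $\psi$ send them to distinct basis vectors. The coordinates of

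$$\sum_uA_{wu}\psi(z_u,x_{uw})=\rho\,\pi_w\sum_uQ_{wu}\,\psi(\bar z_u,x_{uw}/\pi_u)$$

lie in $L$, so they are linear functions of $z_w$. Dividing by $\rho\pi_w$ shows that $\bar z_w$ determines the law of $(\bar z_u,x_{uw}/\pi_u)$ for $u\sim Q_{w\,\cdot}$. It also determines $x_w/\pi_w$. By induction, $\bar z_w$ determines every Perron view of $w$. Since $\bar z_v=\bar z_{v'}$, statement 3 follows.

**Consequences.** The approximation statement follows from Lemma 2(b) at depth $2n$. Inputs of magnitude zero cause no difficulty: homogeneous functions vanish on them, and $S_n$ separates them from all other inputs.

For the plain sum, take the path of Section 1. Its attribute vector is a Perron vector, so (5) gives $h_w^t=x_ws^t$ with $s^t$ independent of $w$. Thus $(G,x,\text{center})\equiv_T(G,\sqrt2\,x,\text{leaf})$ for all $T$. The depth-one views differ, so Lemma 3 gives $P=\infty$. ∎

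### B.7 Proof of Theorem 5: inapproximability

Suppose that two nodes of one graph satisfy $h_u^t=\lambda h_w^t$ at all times. A network within factor $\alpha$ then has $\lambda F(w)/\alpha\le f(u)\le\alpha F(u)$. Hence

$$\alpha^2\ge\lambda F(w)/F(u). \tag{6}$$

By (5), whenever $x$ is a Perron vector we have $h_w^t=x_ws^t$, where $s^t$ depends only on the network and on $\rho$.

**(a)** On the star with $n$ nodes, the Perron vector is $\sqrt{n-1}$ at the center and 1 at the leaves. The target is 1 at the center and $\sqrt{n-1}$ at the leaves. So (6) gives $\alpha^2\ge n-1$. The network $\sum_{u\in N(v)}|x_u|/\sqrt{n-1}$ attains this factor.

**(b)** Each entry of $(I+A)^{n-1}|x|$ lies between $\max_u|x_u|$ and $n^{n-1}\max_u|x_u|$. Rescaling gives the factor $n^{(n-1)/2}$.

For the lower bound, let $n$ be large and $m=\lceil n/\ln n\rceil$. Attach a path of $n-m$ further nodes to a clique of size $m$. Then $\rho\ge m-1\ge2$. Number the path from its leaf $0$ to the clique node $n-m$. We have $\pi_1=\rho\pi_0$, and by induction

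$$\pi_{i+1}=\rho\pi_i-\pi_{i-1}\ge(\rho-1)\pi_i .$$

Take $x=\pi$. The target is the same at all nodes, so (6) gives $\alpha^2\ge(m-2)^{n-m}=n^{(1-o(1))n}$.

**(c)** Start with a path $a_0,\dots,a_l$ with source $a_0$, and place $a_i$ at level $i$. For each $j=1,\dots,l$, add a *tube* that has three nodes at each of the levels $j,\dots,l$. Join its first triple to $a_{j-1}$. Join consecutive triples by $K_{3,3}$ minus a perfect matching. The graph has $(l+1)(1+3l/2)$ nodes and maximum degree at most five. The level of a node is its distance from the source.

Put $\mu=1$ on the path, and $\mu=2^{i-j}$ at level $i$ of tube $j$. For every node $w$ at level $i$:

- if $i>0$, the values of $\mu$ on its neighbors at level $i-1$ sum to $\mu(w)$;
- if $i<l$, the values on its neighbors at level $i+1$ sum to $4\mu(w)$.

No edge lies within a level. Induction therefore gives $h_w^t=\mu(w)s_i^t$, where $s_0^0=\phi(1)$, $s_i^0=0$ for $i>0$, and

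$$s_i^{t+1}=\phi\big(s_i^t,\ \psi(s_{i-1}^t)+4\psi(s_{i+1}^t)\big),$$

with terms for missing levels omitted. Level $l$ contains nodes with $\mu=1$ and with $\mu=2^{l-1}$, both at distance $l$. By (6), $\alpha\ge2^{(l-1)/2}=2^{\Omega(\sqrt n)}$.

For unit edge weights, join the source $s$ and one further node $u$ to each of $b_1,\dots,b_k$. Attach a leaf $w_i$ to each $b_i$. By symmetry, all $b_i$ send the same message. Since $u$ and $w_i$ start at zero, induction gives $h_u^t=k\,h_{w_i}^t$. Both nodes are at distance two from $s$. So $\alpha\ge\sqrt k$, on $2k+2$ nodes.

**(d)** Take eight nodes with attribute 1 and eight with attribute 2. Put an $a$-regular graph on the first group, a $c$-regular graph on the second, and a $b$-regular bipartite graph between them. Circulant graphs on $\mathbb Z_8$ give connected examples for $(a,b,c)=(4,2,7)$ and for $(a,b,c)=(0,4,6)$.

In both cases $a+2b=8$ and $b+2c=16$. So $x$ is a Perron vector with $\rho=8$. At each layer, both graphs have eight states $s^t$ and eight states $2s^t$, with the same $s^t$. The quantity $\sum_{uw\in E}|x_u-x_w|=8b$ equals 16 on the first graph and 32 on the second. ∎
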